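# A Short Proof of the Asymptotic Degradation of Linear Regression with Strategic Data Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear regression game of Roussillon, Gast, Loiseau and Mertikopoulos, in which each of $n$ agents pays for the precision of its data and all agents share the cost of an imprecise estimate. The main theorem on this game bounds the equilibrium estimation cost between two powers of $n$. We derive that theorem directly from the definition of a Nash equilibrium, using one deviation of one agent for each bound. The argument needs no potential function, no optimal design and no derivative. It also gives the best possible exponent in the lower bound, which was left open. Finally, it covers equilibria that do not minimize the potential, and we show that these can occur under the original assumptions.

## 1 Introduction

Suppose that an analyst fits a linear model $y=\beta^\top x+\varepsilon$ by generalized least squares (GLS), using data from $n$ sources. When the precision of each source is fixed, the covariance of the estimate is of order $1/n$. When precision is costly and chosen by the sources themselves, the estimate is a public good, and each source contributes less as the population grows.

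Roussillon, Gast, Loiseau and Mertikopoulos [1] quantified this effect. Suppose that the covariance is measured by a function that is homogeneous of degree $q$, and that the cost of precision grows with an exponent between $p_{\min}$ and $p_{\max}$. Write

$$\rho(p)=q\,\frac{p-1}{p+q}.$$

Their main result [1, Theorem 3] states that the estimation cost at an equilibrium $\boldsymbol\lambda^*$ satisfies

$$D_-\,n^{-\rho(p_{\min})-\alpha}\le C_{\rm estim}(\boldsymbol\lambda^*)\le D_+\,n^{-\rho(p_{\min})},\qquad \alpha=q\,\frac{(p_{\max}-p_{\min})(q+1)}{p_{\max}(q+p_{\min})},\tag{1}$$

with constants $D_-,D_+>0$ independent of $n$. Their proof identifies the equilibria with the minimizers of a potential, and then obtains the lower bound from the upper bound through a chain of estimates. They ask whether the gap between their lower exponent and the natural one, $\rho(p_{\max})$, is an artifact of this argument. Two questions thus arise: *Can (1) be read directly from the equilibrium conditions? And does the lower bound hold with exponent $\rho(p_{\max})$?*

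**Our contributions.** We answer both questions positively with the same argument.

1. We prove (1) from two deviations. For the upper bound, an agent who contributes little switches to a constant precision. For the lower bound, an agent who contributes much withdraws part of its contribution. Appendices A.1 and A.2 contain the complete proof, which uses no result of [1].
2. The lower bound comes out with the optimal exponent $\rho(p_{\max})$. The same deviations also prove the three rates observed numerically in [1, Appendix G.2].

**Related work.** The closest work is [1], which contains the only earlier proof of (1) that we know of. We take from it the model, the statement, and the test precision $n^{-(q+1)/(p+q)}$. Section 4 compares the two proofs.

The game with public attributes was introduced by Ioannidis and Loiseau [2] and developed by Gast, Ioannidis, Loiseau and Roussillon [3]. The convexity of the estimation cost is already used in [2], and the idea of comparing provision and estimation costs at equilibrium through homogeneity appears in [3]. Chessa, Grossklags and Loiseau [4] observed the slowdown for identical agents estimating a mean, using first-order conditions.

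Bounding every equilibrium by testing it against chosen deviations is a standard method in the study of the price of anarchy; see Roughgarden [5]. What we add is the choice of the two deviating agents and the way Lemma 1 is applied to them.

## 2 Problem setup and assumptions

**The linear regression game.** We use the model of [1]. Each agent $i\in N=\{1,\dots,n\}$ holds an attribute vector $x_i$, drawn independently from a distribution $\mu$ on $\mathcal X\subseteq\mathbb R^d$. A strategy is a function $\lambda_i:\mathcal X\to\mathbb R_+$ giving the precision (inverse variance) of the agent's response. Under the profile $\boldsymbol\lambda=(\lambda_i)_{i\in N}$, agent $i$ pays

$$J_i(\boldsymbol\lambda)=\mathbb E\big[c_i(\lambda_i(x_i))\big]+C_{\rm estim}(\boldsymbol\lambda),\qquad C_{\rm estim}(\boldsymbol\lambda)=F\bigg(\Big(\mathbb E\sum_{j\in N}\lambda_j(x_j)\,x_jx_j^\top\Big)^{-1}\bigg).$$

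Here $c_i$ is the *provision cost* and $F$ is the *scalarization*. The *estimation cost* $C_{\rm estim}$ is $+\infty$ when the matrix is singular. A profile is a *Nash equilibrium* if no agent can lower its cost by changing only its own strategy.

**Technical assumptions.** The assumptions are those of [1].

**Assumption 1.** $\mathcal X$ is finite, $\mu(x)>0$ for all $x\in\mathcal X$, and $\mathbb E[xx^\top]\succ0$.

**Assumption 2.** $F$ maps positive semidefinite matrices to $\mathbb R_+$, is convex and increasing for the semidefinite order, and satisfies $F(aV)=a^qF(V)$ for all $a>0$.

**Assumption 3.** Each $c_i:\mathbb R_+\to\mathbb R_+$ is convex and increasing.

In Assumption 2, it is enough that $F$ be non-decreasing and not constant on positive definite matrices. Each such matrix is dominated by a multiple of any other, so $F$ is positive on them and $q>0$. We write $k=|\mathcal X|$ and $\mu_{\min}=\min_x\mu(x)$. Inequalities between functions on $\mathcal X$ are pointwise, and $\mathbf 1$ is the constant function equal to one.

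## 3 Preliminaries and first results

The estimation cost depends only on the total precision. Indeed, $C_{\rm estim}(\boldsymbol\lambda)=G(\sum_i\lambda_i)$, where for $u:\mathcal X\to\mathbb R_+$ we set

$$G(u)=F\big(M(u)^{-1}\big),\qquad M(u)=\sum_{x\in\mathcal X}\mu(x)u(x)\,xx^\top,$$

and $G(u)=+\infty$ if $M(u)$ is singular. Let $K=G(\mathbf 1)\in(0,\infty)$. All that we need about regression is the following standard fact, checked in Appendix A.1:

$$G\text{ is non-increasing and convex, and }G(au)=a^{-q}G(u)\text{ for }a>0.\tag{2}$$

From now on, $\boldsymbol\lambda^*$ is any Nash equilibrium, $s=\sum_i\lambda_i^*$ is its total precision, and $C=G(s)$ is its estimation cost. We have $C<\infty$, because any agent can obtain a finite cost by playing $\mathbf 1$. The next lemma is the equilibrium condition for a deviation that moves $s$ a fraction $\theta$ of the way towards a target $u$.

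**Lemma 1.** *Under Assumptions 1–3, let $\theta\in(0,1]$ and $u:\mathcal X\to\mathbb R_+$. If an agent $i$ has a strategy $\lambda$ such that $s-\lambda_i^*+\lambda\ge(1-\theta)s+\theta u$, then*

$$C\le G(u)+\frac1\theta\,\mathbb E\big[c_i(\lambda(x))-c_i(\lambda_i^*(x))\big].$$

## 4 Asymptotic results

**Main result.** The hypotheses below are exactly those of [1, Theorem 3].

**Theorem 1.** *Let Assumptions 1–3 hold. Suppose that there are $p_{\min},p_{\max}\ge1$ and functions $c_{\min},c_{\max}$ such that, for all $i\in N$, $a>1$ and $\ell>0$,*

$$a^{p_{\min}}c_i(\ell)\le c_i(a\ell)\le a^{p_{\max}}c_i(\ell),\qquad 0<c_{\min}(\ell)\le c_i(\ell)\le c_{\max}(\ell)<\infty .$$

*Then, for every $n\ge1$ and every Nash equilibrium $\boldsymbol\lambda^*$,*

$$D_-\,n^{-\rho(p_{\max})}\le C_{\rm estim}(\boldsymbol\lambda^*)\le D_+\,n^{-\rho(p_{\min})},\tag{3}$$

*where $D_-=2^{-q}\min\{K,\ \mu_{\min}c_{\min}(1)\}$ and $D_+=c_{\max}(1)+k^qK$. In particular, (1) holds.*

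*Sketch of proof.* The details are in Appendix A.2. Fix a precision level $t>0$.

Some agent supplies at most a fraction $k/n$ of the total precision at every point. This agent does not gain by switching to the constant $t$, so $C$ is at most a constant times the larger of $nc_i(t)$ and $(nt)^{-q}$.

Conversely, either $s\le2nt$ everywhere, or some agent can withdraw $t$ at a point where $s>2nt$ and does not gain by doing so. In both cases, $C$ is at least a constant times the smaller of $nc_i(t)$ and $(nt)^{-q}$. We choose $t$ to balance the two quantities. ∎

Neither exponent in (3) can be improved. Identical costs $c_i(\ell)=\ell^p$ satisfy the hypotheses for any $p\in[p_{\min},p_{\max}]$, and the theorem applied with both exponents equal to $p$ gives $C=\Theta(n^{-\rho(p)})$.

**Exact rates.** The proof needs growth bounds only near zero, and its upper bound needs only one suitable agent. This gives the following statement, proved in Appendix A.3.

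**Corollary 1.** *Let Assumptions 1–3 hold, with $c_i(0)=0$ for all $i$. Fix $p\ge1$ and $b,B,\delta,\ell_0>0$. Suppose that, on $[0,\ell_0]$, all agents have $c_i(\ell)\ge b\ell^p$ and at least $\delta n$ agents have $c_i(\ell)\le B\ell^p$. Then $C_{\rm estim}(\boldsymbol\lambda^*)=\Theta(n^{-\rho(p)})$, uniformly over Nash equilibria.*

The corollary covers the three experiments of [1, Appendix G.2]. A population mixing the costs $\ell^{p_{\min}}$ and $\ell^{p_{\max}}$ in fixed proportions has exponent $\rho(p_{\max})$. The common cost $\sum_{j=p_{\min}}^{p_{\max}}\ell^j$ gives $\rho(p_{\min})$, and the common cost $\cosh\ell-1$ gives $\rho(2)$.

**Comparison with the original proof.** The argument of [1] starts from their Proposition 1, according to which every equilibrium minimizes the potential

$$\phi(\boldsymbol\lambda)=\sum_i\mathbb E[c_i(\lambda_i(x))]+C_{\rm estim}(\boldsymbol\lambda).$$

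The upper bound follows by evaluating $\phi$ at a test profile. The lower bound then uses that upper bound, a uniform bound on individual precisions, Jensen's inequality to control the total precision, and a comparison with an optimal design. The proof given here needs none of these steps. Its two halves are independent, which is why $p_{\min}$ disappears from the lower bound.

Avoiding the potential also matters for the generality of the theorem. The identification of equilibria with minimizers is known for *smooth* convex potentials [6], but Assumption 2 allows non-smooth scalarizations. For these it can fail, as the following variant of a weakest-link game [7] shows. The proof is in Appendix A.4.

**Proposition 1.** *Let $k\ge2$ divide $n$, and let $\eta\ge0$. Let $\mu$ be uniform on $\mathcal X=\{\sqrt k\,e_1,\dots,\sqrt k\,e_k\}\subset\mathbb R^k$, and take*

$$c_i(\ell)=\ell^3/3,\qquad F(V)=\max_jV_{jj}+\eta\operatorname{trace}V.$$

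*This game has a Nash equilibrium that does not minimize $\phi$. For $\eta=0$, we have $K=1$, and this equilibrium has estimation cost $k^{1/4}n^{-1/2}$.*

These games satisfy the hypotheses of Theorem 1 with $q=1$ and $p_{\min}=p_{\max}=3$, and $F$ is strictly increasing when $\eta>0$. The case $\eta=0$ explains why $D_+$ involves $k$. The constant $c_{\max}(1)+K$ found in [1] is valid for minimizers of $\phi$, but here it equals $4/3$, which is less than $k^{1/4}$ once $k\ge4$. The example does not concern smooth scalarizations such as the trace.

## 5 Concluding discussion

The degradation of GLS with strategic sources follows from two equilibrium conditions: a small contributor does not want to switch to a constant precision, and a large contributor does not want to give less. Together they yield the main theorem of [1] for all Nash equilibria, with optimal exponents and explicit constants.

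Regression enters only through (2) and $0<K<\infty$. The proof therefore applies unchanged to any shared cost with these properties that depends on the total contributions to finitely many goods. We have not treated the separate variants for ordinary least squares and for general joint distributions [1, Appendices E and F], where the estimation cost need not be a function of $\sum_i\lambda_i$.

## Appendix A. Proofs

### A.1 Proof of (2) and of Lemma 1

For $M\succ0$ and $v\in\mathbb R^d$, we have $v^\top M^{-1}v=\max_z\,(2v^\top z-z^\top Mz)$. Hence inversion is non-increasing and convex for the semidefinite order. The map $u\mapsto M(u)$ is linear and non-decreasing, and $F$ is non-decreasing, convex and homogeneous. Composing the three maps gives (2).

In Lemma 1, agent $i$ does not gain by playing $\lambda$. Using this fact and then (2),

$$C-\mathbb E\big[c_i(\lambda(x))-c_i(\lambda_i^*(x))\big]\le G(s-\lambda_i^*+\lambda)\le(1-\theta)\,C+\theta\,G(u).$$

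Rearranging proves the lemma. ∎

### A.2 Proof of Theorem 1

For $0<t<1$, the growth hypothesis with $\ell=t$ and $a=1/t$ gives

$$c_{\min}(1)\,t^{p_{\max}}\le c_i(t)\le c_{\max}(1)\,t^{p_{\min}}.\tag{A.1}$$

This also holds at $t=1$, and it implies $c_i(0)=0$. We will use it at $t_p=n^{-(q+1)/(p+q)}\le1$, which satisfies

$$n\,t_p^{\,p}=(n\,t_p)^{-q}=n^{-\rho(p)}.\tag{A.2}$$

**Upper bound.** Let $t>0$. The shares $\lambda_i^*(x)/s(x)$, summed over all agents and all points with $s(x)>0$, add up to at most $k$. So some agent $i$ has all its shares at most $k/n$. Since shares are also at most $1$, this agent satisfies

$$\lambda_i^*\le\theta s,\qquad\theta=\min\{1,k/n\}.$$

Lemma 1 therefore applies with $\lambda=t\mathbf 1$ and $u=(t/\theta)\mathbf 1$. As $c_i\ge0$ and $1/n\le\theta\le k/n$, it gives

$$C\le K(t/\theta)^{-q}+c_i(t)/\theta\le k^qK\,(nt)^{-q}+n\,c_i(t).\tag{A.3}$$

At $t=t_{p_{\min}}$, (A.1) and (A.2) yield $C\le D_+\,n^{-\rho(p_{\min})}$.

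**Lower bound.** Let $t>0$. If $s\le2nt\mathbf 1$, then $C\ge K(2nt)^{-q}$ by (2).

Otherwise $s(x)>2nt$ at some point $x$, so some agent $i$ has $\lambda_i^*(x)>t$. Let $\lambda$ be $\lambda_i^*$ lowered by $t$ at $x$ only. Since $c_i$ is convex and $c_i(0)=0$, this saves at least $\mu(x)c_i(t)$ in expected provision cost. Since $t<s(x)/(2n)$, the new total precision is at least

$$\Big(1-\frac1{2n}\Big)s=\Big(1-\frac1n\Big)s+\frac1n\cdot\frac s2 .$$

Lemma 1 with $\theta=1/n$ and $u=s/2$ gives $0\le C\le 2^qC-n\mu(x)c_i(t)$.

In both cases,

$$C\ge2^{-q}\min\Big\{K\,(nt)^{-q},\ \mu_{\min}\,n\min_{j\in N}c_j(t)\Big\}.\tag{A.4}$$

At $t=t_{p_{\max}}$, (A.1) and (A.2) yield $C\ge D_-\,n^{-\rho(p_{\max})}$. This proves (3).

Finally, the hypotheses force $p_{\min}\le p_{\max}$, so $\alpha\ge0$ and

$$\rho(p_{\max})-\rho(p_{\min})=\frac{q(q+1)(p_{\max}-p_{\min})}{(p_{\max}+q)(p_{\min}+q)}=\frac{p_{\max}}{p_{\max}+q}\,\alpha\le\alpha .$$

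Hence (3) implies (1). ∎

### A.3 Proof of Corollary 1

The derivation of (A.4) used only Assumptions 1–3 and $c_i(0)=0$, so it remains valid. For the upper bound, sum the shares over the set $S$ of agents satisfying $c_i(\ell)\le B\ell^p$ on $[0,\ell_0]$. Some $i\in S$ has $\lambda_i^*\le\theta s$ with $\theta=\min\{1,k/|S|\}$, and $1/n\le\theta\le k/(\delta n)$. Thus (A.3) holds for this agent with $k/\delta$ in place of $k$. Take $t=\ell_0t_p$ in both inequalities and apply (A.2). ∎

### A.4 Proof of Proposition 1

Write $u_h$ for the value of $u$ at $\sqrt k\,e_h$. Set $w_{jh}=1+\eta$ if $h=j$ and $w_{jh}=\eta$ otherwise. Then $M(u)=\operatorname{diag}(u_1,\dots,u_k)$, and for positive $u$,

$$G(u)=\max_j\sum_h\frac{w_{jh}}{u_h}.$$

Split the agents into $k$ groups of equal size. Each agent $i$ in group $j$ plays

$$\lambda^*_{i,h}=\frac{\sqrt{k\,w_{jh}}}{\sigma},\qquad\text{where }\sigma>0\text{ and }\sigma^2=\frac n{\sqrt k}\Big(\sqrt{1+\eta}+(k-1)\sqrt\eta\Big).$$

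The total precision is $\sigma\mathbf 1$, at which the $k$ sums defining $G$ are equal.

If agent $i$ in group $j$ switches to a strategy $\lambda$ of finite cost, it pays at least

$$\sum_h\bigg(\frac{\lambda_h^3}{3k}+\frac{w_{jh}}{\sigma-\lambda^*_{i,h}+\lambda_h}\bigg),$$

with equality at $\lambda=\lambda_i^*$. This expression is convex in $\lambda$, and its partial derivatives at $\lambda_i^*$ are $(\lambda^*_{i,h})^2/k-w_{jh}/\sigma^2=0$. So $\lambda_i^*$ is a best response, and the profile is a Nash equilibrium.

Now replace every strategy by the average $(\sigma/n)\mathbf 1$. The estimation cost is unchanged. The total provision cost strictly decreases, because $\ell^3$ is strictly convex on $\mathbb R_+$ and different groups play different strategies. Hence the equilibrium does not minimize $\phi$. For $\eta=0$, we have $K=G(\mathbf 1)=1$ and $C=1/\sigma=k^{1/4}n^{-1/2}$. ∎
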